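\documentclass[letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Lap}{\mathcal{L}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\avg}{\frac1m\sum_{i=1}^m}

\begin{document}
\title{Tight Data Dependent Rates for Consensus Stochastic Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how the spectral norm $\rho^2$ of the sample covariance governs consensus
stochastic gradient descent (SGD) for regularized linear prediction with Lipschitz losses.
Suppose $m$ nodes each hold $n\ge\rho^{-2}$ randomly assigned points and communicate through a
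lazy weight matrix with spectral gap $\gamma$. After $T\ge\rho^{-2}$ iterations the error,
averaged over nodes, is at most a constant times the serial rate multiplied by
\[
\frac1m+\frac{\rho}{\sqrt\gamma}+\frac{\rho}{\gamma\sqrt n}.
\]
We prove a lower bound that matches all three terms. The previous data dependent factor, due to
Bijral, Sarwate and Srebro, was $1/m+\rho\sqrt m\log T/\gamma$. We also prove upper and lower
bounds for individual networks. They show that linear speedup ends at $m\asymp\rho^{-1}$ on
expanders and at $m\asymp\rho^{-2/3}$ on rings.
\end{abstract}

\section{Introduction}

For a general nonsmooth objective, running SGD on many machines need not be faster than running
it on one, because averaging subgradients reduces their noise but not their mean. For linear
prediction the mean is small whenever the data are spread over many directions. The value of
extra machines therefore depends on the data, and we ask exactly how.

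The objective is
\begin{equation}\label{eq:J}
J(w)=\frac1N\sum_{k=1}^N\ell_k(x_k^\top w)+\frac\mu2\norm w^2,
\end{equation}
where $\norm{x_k}\le1$ and each $\ell_k=\ell(\cdot\,;y_k)$ is convex and $L$-Lipschitz. The
points are split at random among $m$ nodes, with $n=N/m$ points at each. The method is
distributed primal averaging~\cite{NO,RNV}, in which a node averages its iterate with those of
its neighbors and takes a local stochastic subgradient step. Let $\rho^2$ be the spectral norm
of the sample second-moment matrix and $\gamma$ the spectral gap of the weight matrix. Under
lower bounds on $n$ and $T$, Bijral, Sarwate and Srebro~\cite[Theorem 1]{BSS} bound the error of
each node's time-averaged iterate by a constant times
\begin{equation}\label{eq:old}
\Big(\frac1m+\frac{\rho\sqrt m\,\log T}{\gamma}\Big)\frac{L^2}{\mu}\cdot\frac{\log T}{T}.
\end{equation}

\textbf{Main Results.} For the same iteration, step size and output, and lazy weight matrices,
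we replace the factor in parentheses by
\begin{equation}\label{eq:Psi}
\Psi=\frac1m+\frac{\rho}{\sqrt\gamma}+\frac{\rho}{\gamma\sqrt n}\quad\text{on average over nodes,}
\qquad
\Psi'=\frac1m+\frac{\rho}{\sqrt\gamma}+\frac{\rho^2\log(2m)}{\gamma}\quad\text{at every node.}
\end{equation}
No condition involves the dimension, and a weighted time average removes the remaining
$\log T$. We then show that $\Psi$ is the true worst-case factor, up to absolute constants,
jointly in $m$, $n$, $\rho$ and $\gamma$.

We also bound the error on a given network from both sides. The table shows, up to constants
and for small $\rho$, the largest $m$ for which the factor is $O(1/m)$. The last column is also
the best worst-case speedup that a network of any size in the family attains.
\begin{center}
\begin{tabular}{l|c|c}
network & from \eqref{eq:old}, ignoring $\log T$ & this paper (tight)\\\hline
ring & $\rho^{-2/7}$ & $\rho^{-2/3}$\\
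two-dimensional torus & $\rho^{-2/5}$ & $\rho^{-1}/\sqrt{\log(1/\rho)}$\\
three-dimensional torus & $\rho^{-6/13}$ & $\rho^{-1}$\\
expander & $\rho^{-2/3}$ & $\rho^{-1}$
\end{tabular}
\end{center}

\textbf{Related Work.} Tak\'a\v c et al.~\cite{TBRS} showed that mini-batch
Pegasos~\cite{Pegasos} with batch size $m$ has the factor $1/m+\rho^2$. The bound
\eqref{eq:old} carries this idea to networks, and we know of no later improvement of it. Our
lower bound shows that consensus SGD cannot reach the mini-batch factor, since it pays at least
$\rho$ on every lazy network.

Other analyses of nonsmooth strongly convex problems concentrate on the dependence on $T$.
Vanli et al.~\cite{VSK} obtain the rate $1/T$ with a factor of order $\sqrt m/\gamma$; see also
Yuan et al.~\cite{YHHJ}. Wu et al.~\cite{WYDW,WYD} recently obtained last-iterate rates. These
bounds do not use $\rho$ and give no speedup over one machine. Oracle complexity results for
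nonsmooth problems~\cite{LLZ,Scaman,Kovalev} concern other algorithms and arbitrary local
objectives. For smooth losses the network affects only lower-order terms~\cite{Koloskova}, and
the spectral gap can be refined by using the whole spectrum~\cite{VHJ,TKS}. Neglia et
al.~\cite{Neglia} observed that a random split weakens the effect of topology.

Our upper bounds use several known devices: the unrolled Pegasos recursion~\cite{Pegasos},
weighted averaging~\cite{LSB}, separate treatment of noise and drift in the network
error~\cite{Koloskova}, and truncation at the mixing time~\cite{DAW}. Lemma~\ref{lem:energy}
compares local subgradients with their values at the optimum, as does
\cite[Proposition 4]{WYD}. Rakhlin et al.~\cite{RSS} used the bias that noise creates at a
nonsmooth optimum to show that uniform averaging loses $\log T$ on one machine. Our lower bounds
exploit a bias of that kind, through constructions that we believe are new.

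\textbf{Limitation.} The lower bounds concern this algorithm only. They hold as $T\to\infty$,
use dimension of order $N$, and have very small constants. For the worst single node, the factor
$\Psi'$ is tight when $\rho\log(2m)\le\sqrt\gamma$. We do not determine the worst-node rate
outside that range.

\section{Model}

The symbols $C$ and $c$ denote positive absolute constants that may change from line to line.
Norms are Euclidean or spectral unless marked otherwise, and $z_+=\max(z,0)$. A bar denotes the
average over the $m\ge2$ nodes, and $\Pi=\mathbf 1\mathbf 1^\top/m$.

\textbf{Data model.} The points $x_1,\dots,x_N\in\R^d$ are fixed and have norm at most $1$. We
let $\rho\in(0,1]$ be any number with $\norm{\frac1N\sum_kx_kx_k^\top}\le\rho^2$.

\textbf{Problem.} The minimizer of \eqref{eq:J} is $w^*$. We fix an arbitrary selection
$\ell_k'(z)\in\partial\ell_k(z)$.

\textbf{Network Model.} The weight matrix $P$ is doubly stochastic and respects the
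communication graph. It is \emph{lazy} if $P_{ii}\ge1/2$ for all $i$, which can always be
arranged by using $(I+P)/2$. Its gap is $\gamma=1-\lambda_2((P+P^\top)/2)$, assumed positive.

\textbf{Sampling Model.} The sets $S_1,\dots,S_m$ form a uniformly random partition of the data
into parts of size $n$. At step $t$, node $i$ draws an index $k=k(i,t)$ uniformly from $S_i$.
Given the partition, all draws are independent.

\textbf{Algorithm.} Starting from $w_i(1)=0$, each node performs
\begin{equation}\label{eq:alg}
w_i(t+1)=\sum_{j=1}^mP_{ij}w_j(t)-\frac1{\mu t}\Big(\ell_k'(x_k^\top w_i(t))\,x_k+\mu w_i(t)\Big).
\end{equation}
This is Algorithm 1 of~\cite{BSS}. We treat two outputs together, each with its serial rate
$\theta_T$:
\begin{align*}
\text{uniform, as in~\cite{BSS}:}\quad&\hat w_i=\frac1T\sum_{t=1}^Tw_i(t),
&\theta_T&=\frac1T\sum_{t=1}^{T-1}\frac1t\asymp\frac{\log T}T;\\
\text{weighted:}\quad&\hat w_i=\frac2{T(T-1)}\sum_{t=1}^T(t-1)w_i(t),&\theta_T&=\frac2T.
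\end{align*}

\textbf{Expectations and probabilities.} Expectations cover both the partition and the draws.
The $\sigma$-field $\F_t$ is generated by the partition and all random choices before step $t$.
We write $\mathrm{err}_i(T)=\E[J(\hat w_i)-J(w^*)]$ and
$\mathrm{err}(T)=\frac1m\sum_i\mathrm{err}_i(T)$.

\section{Convergence and Implications}

\begin{theorem}\label{thm:main}
Let $P$ be lazy with gap $\gamma$, and suppose $n\ge\rho^{-2}$ and $T\ge\max(2,\rho^{-2})$.
For either output,
\begin{equation}\label{eq:avgbound}
\mathrm{err}(T)\le C\Big(\frac1m+\frac\rho{\sqrt\gamma}+\frac\rho{\gamma\sqrt n}\Big)\frac{L^2}\mu\,\theta_T,
\end{equation}
and every node $i$ satisfies
\begin{equation}\label{eq:nodebound}
\mathrm{err}_i(T)\le C\Big(\frac1m+\frac\rho{\sqrt\gamma}+\frac{\rho^2\log(2m)}\gamma\Big)\frac{L^2}\mu\,\theta_T.
\end{equation}
If the outputs are afterwards averaged with $P$ for $\lceil\gamma^{-1}\log m\rceil$ rounds, the
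bound in \eqref{eq:avgbound} holds at every node.
\end{theorem}

\noindent\textit{Remark 1:} In~\cite{BSS} both $n$ and $T/\log T$ must exceed
$\frac43\rho^{-2}\log d$, and $T$ must also exceed a threshold that depends on the network.
Since $\rho$ is only an upper bound here, smaller $n$ and $T$ are covered by enlarging it. There
are three regimes.

\textbf{Case (a):} $m\le\sqrt\gamma/\rho$. Both factors are $O(1/m)$, so every node has linear
speedup.

\textbf{Case (b):} $m>\sqrt\gamma/\rho$ and $n\ge1/\gamma$. Here $\Psi\asymp\rho/\sqrt\gamma$.
At fixed $\gamma$ this factor does not grow with $m$, whereas \eqref{eq:old} grows like $\sqrt m$.

\textbf{Case (c):} $n<1/\gamma$. The differences between the local samples dominate, and
$\Psi\asymp\rho/(\gamma\sqrt n)$.

\medskip
The bound for every node does not need laziness if early iterates are discarded.

\begin{proposition}\label{prop:general}
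Let $P$ be any doubly stochastic matrix, and in this statement put $\gamma=1-\norm{P-\Pi}>0$.
Suppose $n\ge\rho^{-2}$ and $T\ge\max(\rho^{-2},C\gamma^{-1}\log^2(2m/\gamma))$. At every node,
the mean of $w_i(t)$ over $T/2<t\le T$ has expected error at most $C\Psi'L^2/(\mu T)$.
\end{proposition}

On a particular network, the middle term can be reduced by using all the eigenvalues.

\begin{theorem}\label{thm:kappa}
In Theorem~\ref{thm:main} suppose also that $P$ is symmetric, and let
$\kappa=\frac1m\sum_{j=2}^m(1-\lambda_j(P))^{-1}$. Then
\[
\mathrm{err}(T)\le C\Big(\frac1m+\rho\sqrt\kappa+\frac{\rho^2}\gamma\Big)\frac{L^2}\mu\,\theta_T.
\]
\end{theorem}

On a vertex-transitive network all the $\mathrm{err}_i(T)$ are equal, so bounds on
$\mathrm{err}(T)$ hold at each node.

\section{Stochastic and Limited Communication}

Now let step $t$ of \eqref{eq:alg} use a random matrix $P(t)$.

\begin{theorem}\label{thm:stoch}
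Let the $P(t)$ be i.i.d.\ lazy doubly stochastic matrices, independent of the partition and the
draws. Then \eqref{eq:avgbound} and \eqref{eq:nodebound} hold under the same conditions on $n$
and $T$, with $\gamma=1-\lambda_2(\E[P(t)+P(t)^\top]/2)$.
\end{theorem}

\noindent\textit{Remark 2:} Suppose the nodes use $P$ with probability $\nu$ and otherwise do not
communicate. The gap becomes $\nu\gamma$, so every node keeps linear speedup when
$\nu\gamma\ge m^2\rho^2$. The corresponding condition from \cite[Theorem 3]{BSS} is
$\nu\gamma\gtrsim m^{3/2}\rho\log T$.

\section{Asymptotic Regime}

We now show that the network terms persist as $T\to\infty$. For either output define
\[
\mathcal R(P,n,\rho)=\sup\ \liminf_{T\to\infty}\frac{\mu\,\mathrm{err}(T)}{L^2\theta_T}.
\]
The supremum is over all data sets and losses allowed by the model, in any dimension. The
instance may not depend on $T$, and the partition remains uniformly random. In both theorems
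below, $K$ is a sufficiently large absolute constant.

Let $V_i(\tau)=\sum_{r=0}^{\tau-1}\sum_{l}(P^r)_{il}^2$. This measures the noise that node $i$
retains from the last $\tau$ steps, and $\tau/V_i(\tau)$ is a finite-window relative of the
effective number of neighbors of~\cite{VHJ}. Let $V(\tau)$ be the largest number such that
$V_i(\tau)\ge V(\tau)$ for at least $m/2$ nodes.

\begin{theorem}\label{thm:every}
Let $m,n\ge K$ and $n\ge\rho^{-2}$. For every lazy $P$ and every integer $\tau\ge1$,
\[
\mathcal R(P,n,\rho)\ge c\,\min\Big(\rho\sqrt{V(\tau)},\ \frac{V(\tau)}\tau\Big).
\]
In particular, $\mathcal R(P,n,\rho)\ge c\,(1/m+\rho)$.
\end{theorem}

\begin{theorem}\label{thm:lower}
For every $m\ge K$ and $\gamma\in(0,1/4]$ there is a symmetric lazy $P$ with gap $\gamma$ such
that, for all $\rho\in(0,1]$ and $n\ge\max(K,\rho^{-2})$,
\[
\mathcal R(P,n,\rho)\ge c\,\Big(\frac1m+\frac\rho{\sqrt\gamma}+\frac\rho{\gamma\sqrt n}\Big).
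\]
\end{theorem}

Thus \eqref{eq:avgbound} is tight, including the factor $\log T$ for the uniform output.

\medskip
\noindent\textit{Remark 3:} For $0<x\le1$ we have
\begin{equation}\label{eq:geom}
\sum_{r=0}^{\tau-1}(1-x)^{2r}\ge\frac{1-e^{-2x\tau}}{2x}\ge\frac13\min(\tau,1/x).
\end{equation}
For symmetric vertex-transitive $P$ this gives $V(\lceil1/\gamma\rceil)\ge\kappa/3$.
Theorems~\ref{thm:kappa} and~\ref{thm:every} then give
$\mathcal R\asymp1/m+\rho\sqrt\kappa$ on every such network with $\rho\le\gamma\sqrt\kappa$.

\medskip
\noindent\textit{Remark 4:} The table in the introduction uses lazy simple random walk weights.
On the ring, the two tori and a regular expander, the pair $(1/\gamma,\kappa)$ has order
$(m^2,m)$, $(m,\log m)$, $(m^{2/3},1)$ and $(1,1)$ respectively. Theorem~\ref{thm:kappa} gives
linear speedup up to the stated sizes. Conversely, the standard return probability estimates give
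$V(\tau)\ge c\sqrt\tau$ on the ring and $V(\tau)\ge c\log(1+\tau)$ on the two-dimensional torus.
Theorem~\ref{thm:every} with $\tau=\lceil\rho^{-4/3}\rceil$ and $\tau=\lceil\rho^{-1}\rceil$
gives $\mathcal R\ge c\rho^{2/3}$ and $\mathcal R\ge c\rho\sqrt{\log(1/\rho)}$ respectively. The
other two rows follow from $\mathcal R\ge c\rho$.

\section{Discussion and Implications}

Each term of $\Psi$ has its own cause. The term $1/m$ comes from the noise left after perfect
averaging. The term $\rho/\sqrt\gamma$ comes from the noise a node accumulates before it mixes:
a kink in the loss turns this noise into a bias that time averaging does not remove. The term
$\rho/(\gamma\sqrt n)$ comes from the differences between local samples. In contrast with smooth
losses, the network affects the leading term for all time. Two questions remain open: whether
$\Psi$ bounds the worst node without final averaging rounds, and what the rate is in small
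dimension.

\appendix
\section{Proofs of the Upper Bounds}

Rescaling $w$ by $L/\mu$ and $J$ by $L^2/\mu$, we may take $L=\mu=1$. We work with the random
matrices of Theorem~\ref{thm:stoch}, which include a fixed $P$, and write
$\norm X_{L^2}=(\E\norm X^2)^{1/2}$. The proof has three steps.
\begin{itemize}
\item We show that the local losses have Lipschitz constants of order $\rho$.
\item We reduce the suboptimality to the network error.
\item We bound the network error in two ways.
\end{itemize}

\subsection{Local Lipschitz Constants}

By optimality there are $\alpha_k^*\in\partial\ell_k(x_k^\top w^*)$ with
$w^*=-\frac1N\sum_k\alpha_k^*x_k$. Since $\frac1N\sum_k|x_k^\top v|\le\rho\norm v$ for all $v$,
we have $\norm{w^*}\le\rho$. Define
\[
F_i(w)=\frac1n\sum_{k\in S_i}\big(\ell_k(x_k^\top w)-\ell_k(x_k^\top w^*)\big)+{w^*}^\top(w-w^*),
\qquad h_i=\frac1n\sum_{k\in S_i}\alpha_k^*x_k+w^*.
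\]
Then $h_i\in\partial F_i(w^*)$ and $\sum_ih_i=0$. Also $\E\norm{h_i}^2\le1/n$, because $h_i$ is a
centered sample mean of vectors of norm at most $1$. The function $F=\frac1m\sum_iF_i$ is convex,
nonnegative and $2\rho$-Lipschitz, and
\begin{equation}\label{eq:JF}
J(w)-J(w^*)=F(w)+\tfrac12\norm{w-w^*}^2.
\end{equation}

We use Hoeffding's comparison theorem. It states that the expectation of a convex function of
the sum of $n$ vectors drawn without replacement from a finite list is at most the same
expectation for draws with replacement (\cite[Theorem 4]{Hoeffding}; see \cite{GN} for the vector
form).

\begin{lemma}\label{lem:lip}
If $n\ge\rho^{-2}$, then $F_i$ is $R_i$-Lipschitz, where $R_i$ depends only on the partition and
$\norm{R_i}_{L^2}\le6\rho$.
\end{lemma}

\begin{proof}
Take $R_i=2\rho+X_i$, where
\[
X_i=\sup_{\norm v\le1}\Big|\frac1n\sum_{k\in S_i}|x_k^\top v|-\frac1N\sum_{k=1}^N|x_k^\top v|\Big|.
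\]
Let $x_1',\dots,x_n'$ be drawn with replacement and let $\epsilon_k$ be independent random signs.
The contraction inequality \cite[Theorem 4.12]{LT} gives
$\E\sup_{z\in\mathcal Z}(\sum_k\epsilon_k|z_k|)^2\le4\E\sup_{z\in\mathcal Z}(\sum_k\epsilon_kz_k)^2$
for bounded $\mathcal Z\subset\R^n$. Comparison, symmetrization and contraction yield
\[
\E X_i^2\le4\E\sup_{\norm v\le1}\Big(\frac1n\sum_k\epsilon_k|v^\top x_k'|\Big)^2
\le16\,\E\Big\|\frac1n\sum_k\epsilon_kx_k'\Big\|^2\le\frac{16}n\le16\rho^2.\qedhere
\]
\end{proof}

\subsection{Decomposing the Suboptimality}

Put $u_i(t)=(t-1)(w_i(t)-w^*)$ and $f_i(t)=\ell_k'(x_k^\top w_i(t))x_k+w^*$, where $k=k(i,t)$.
Stack these vectors as the rows of $U(t)$ and $f(t)$. Multiplying \eqref{eq:alg} by $t$ gives
\begin{equation}\label{eq:U}
U(t+1)=A_tU(t)-f(t),\qquad A_t=I-c_t\Lap,\quad\Lap=I-P(t),\quad c_t=\frac t{t-1}\qquad(t\ge2),
\end{equation}
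with $U(1)=0$ and $U(2)=-f(1)$. Hence
\begin{equation}\label{eq:unroll}
U(t)=-\sum_{s=1}^{t-1}\Phi(t,s)f(s),\qquad\Phi(t,s)=A_{t-1}\cdots A_{s+1}.
\end{equation}
Since $c_t\le2$, laziness makes every $A_t$ and $\Phi(t,s)$ doubly stochastic.

Write $f_i=a_i+\xi_i$, where $a_i(t)=\E[f_i(t)\mid\F_t]\in\partial F_i(w_i(t))$. Then
$\norm{f_i}\le2$ and $\norm{a_i}\le\min(2,R_i)$. Given $\F_t$, the $\xi_i(t)$ are independent and
centered, with second moments at most $1$. Orthogonality of the $\xi_l(s)$ and Minkowski's
inequality give, for deterministic vectors $\varphi_s\in\R^m$,
\begin{equation}\label{eq:lin}
\Big\|\sum_{s}\sum_l\varphi_{s,l}f_l(s)\Big\|_{L^2}
\le\Big(\sum_s\E\norm{\varphi_s}_2^2\Big)^{1/2}+6\rho\sum_s\big(\E\norm{\varphi_s}_1^2\big)^{1/2}.
\end{equation}
By conditioning on the weight matrices, \eqref{eq:lin} also holds when the $\varphi_s$ are
functions of those matrices.

For a sequence $X(t)$ define the time average
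\[
\av X=\frac{\sum_{t=2}^T\omega_tX(t)}{\sum_{t=2}^T\omega_t},
\]
with $\omega_t=1/(t-1)$ for the uniform output and $\omega_t=1$ for the weighted output. Then
$\hat w_i-w^*=\theta_T\av{u_i}$, with an extra term $-w^*/T$ for the uniform output. In both
cases $\theta_T\ge1/T$, $\theta_T\av{t-1}\le1$ and $\theta_T\av{\sqrt{t-1}}\le2/\sqrt T$. The
weights are nonincreasing, so summation by parts shows that
\begin{equation}\label{eq:abel}
\sum_{t=2}^SX(t)\le b\,(S-1)\text{ for all }S\ge2\quad\Longrightarrow\quad\av X\le b.
\end{equation}
The \emph{network error} $\Gamma_t$ is defined by
$\Gamma_t^2=\frac1m\sum_i\E\norm{u_i(t)-\bar u(t)}^2$.

\begin{lemma}\label{lem:reduce}
Let $n\ge\rho^{-2}$. Suppose $\Gamma\ge\rho$ satisfies
$\sum_{t=2}^S\Gamma_t^2\le\Gamma^2(S-1)$ for all $S\ge2$, and put $Q=1/m+\rho\Gamma$. Then
\begin{equation}\label{eq:Fbar}
\E\av{(t-1)F(\bar w(t))}\le CQ,
\end{equation}
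and $\mathrm{err}(T)\le CQ\theta_T$ for $T\ge\max(2,\rho^{-2})$. If also
$\norm{u_i(t)-\bar u(t)}_{L^2}\le\Gamma$ for all $t$, then $\mathrm{err}_i(T)\le CQ\theta_T$ for
the same $T$.
\end{lemma}

\begin{proof}
We have $\bar u(t+1)=\bar u(t)-\bar f(t)$ and $\E\norm{\bar f}^2\le36\rho^2+1/m$. Convexity and
$F_i(w^*)=0$ give
\[
a_i^\top\bar u\ge(t-1)F_i(w_i)-R_i\norm{u_i-\bar u}\ge(t-1)F_i(\bar w)-2R_i\norm{u_i-\bar u}.
\]
Expanding the square and using Cauchy--Schwarz, we obtain
\begin{equation}\label{eq:step}
\E\norm{\bar u(t+1)}^2+2(t-1)\E F(\bar w(t))\le\E\norm{\bar u(t)}^2+24\rho\Gamma_t+36\rho^2+\frac1m.
\end{equation}
Summing gives $\E\norm{\bar u(S+1)}^2+2\sum_{t\le S}(t-1)\E F(\bar w(t))\le CQS$ for all $S\ge1$.
With \eqref{eq:abel} this proves \eqref{eq:Fbar}.

Let $\hat w=\frac1m\sum_i\hat w_i$. By Jensen's inequality, \eqref{eq:Fbar} and $F(0)\le2\rho^2$,
we have $\E F(\hat w)\le CQ\theta_T$. Moreover
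\[
\norm{\hat w-w^*}_{L^2}\le C\sqrt Q\,\theta_T\av{\sqrt{t-1}}+\rho/T\le C\sqrt{Q/T}.
\]
Put $\Delta=\norm{\hat w_i-\hat w}_{L^2}=\theta_T\norm{\av{u_i-\bar u}}_{L^2}$. Then \eqref{eq:JF}
gives
\begin{equation}\label{eq:transfer}
\mathrm{err}_i(T)\le CQ\theta_T+2\rho\Delta+\Delta^2.
\end{equation}
By \eqref{eq:unroll} and \eqref{eq:lin}, $\norm{u_j(t)}_{L^2}\le\sqrt{t-1}+6\rho(t-1)$ for every
$j$. Hence $\Delta\le4/\sqrt T+12\rho\le16\rho$, and the last two terms of \eqref{eq:transfer}
total at most $18\rho\Delta$. By Jensen's inequality and \eqref{eq:abel}, the root mean square of
$\Delta$ over nodes is at most $\theta_T\Gamma$. Under the additional hypothesis,
$\Delta\le\theta_T\Gamma$ at node $i$ itself.
\end{proof}

\subsection{Network Error Bounds}

For lazy $P(t)$ the matrix $I-2\Lap$ is doubly stochastic, so $\norm{I-2\Lap}\le1$. This says
that $\norm{\Lap v}^2\le v^\top\Lap v$. For $t\ge3$ we have $c_t\in[1,3/2]$, and therefore
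\begin{equation}\label{eq:contract}
\norm{A_tv}^2\le\norm v^2-c_t(2-c_t)\,v^\top\Lap v\le\norm v^2-\tfrac34v^\top\Lap v.
\end{equation}
The same holds for $A_t^\top$. For $v\perp\mathbf 1$ we have $\E[v^\top\Lap v]\ge\gamma\norm v^2$.

\begin{lemma}\label{lem:energy}
Put $\Gamma_*=\gamma^{-1/2}+1/(\gamma\sqrt n)$. Then $\sum_{t=2}^S\Gamma_t^2\le C\Gamma_*^2(S-1)$
for all $S\ge2$. Moreover $\E\norm{u_i(t)}^2=O(t)$ as $t\to\infty$.
\end{lemma}

\begin{proof}
For stacked vectors use the inner product $(X,Y)=\frac1m\sum_iX_i^\top Y_i$ and its norm
$|\cdot|$. Fix $t\ge3$, and let $U^\perp=(I-\Pi)U(t)$ and $\mathcal D=(U,\Lap U)$. Subgradients
of $F_i$ are monotone, so $(a_i-h_i)^\top u_i\ge0$. Since $\sum_ih_i=0$,
\[
(a,A_tU)\ge(h,U)-c_t(a,\Lap U)\ge-|h|\,|U^\perp|-3\sqrt{\mathcal D}.
\]
Together with \eqref{eq:U} and \eqref{eq:contract} this gives
\[
\E|U(t+1)|^2\le\E\big[|U(t)|^2-\tfrac34\mathcal D+2|h|\,|U^\perp|+6\sqrt{\mathcal D}\,\big]+4.
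\]
Now use $6\sqrt{\mathcal D}\le\mathcal D/4+36$, then
$2|h||U^\perp|\le\gamma|U^\perp|^2/4+4|h|^2/\gamma$, and $\E\mathcal D\ge\gamma\Gamma_t^2$. The
result is
\[
\E|U(t+1)|^2\le\E|U(t)|^2-\frac\gamma4\Gamma_t^2+40+\frac4{\gamma n}.
\]
Both claims follow by summing, since $|U(3)|\le4$ and $\Gamma_2\le2$.
\end{proof}

\begin{lemma}\label{lem:node}
Let $n\ge\rho^{-2}$. For all $i$ and $t$,
\[
\norm{u_i(t)-\bar u(t)}_{L^2}\le C\big(\gamma^{-1/2}+\rho\log(2m)/\gamma\big).
\]
If $P$ is fixed and symmetric, then also $\Gamma_t\le C(\sqrt\kappa+\rho/\gamma)$.
\end{lemma}

\begin{proof}
Let $\varphi_s$ be row $i$ of $\Phi(t,s)-\Pi$, so that
$u_i(t)-\bar u(t)=-\sum_{s,l}\varphi_{s,l}f_l(s)$. Apply \eqref{eq:contract} to the independent
factors $A_r^\top$ with $r\ge3$, and use $\norm{A_2}\le1$. This gives
\[
\E\norm{\varphi_s}_2^2\le2(1-\gamma/2)^{t-1-s}.
\]
We also have $\norm{\varphi_s}_1\le\min(2,\sqrt m\norm{\varphi_s}_2)$. The two sums on the right
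of \eqref{eq:lin} are therefore at most $C/\gamma$ and $C\log(2m)/\gamma$.

For symmetric $P$, the same separation of $\xi$ from $a$ gives
\[
\Gamma_t\le\Big(\frac1m\sum_s\norm{\Phi(t,s)-\Pi}_F^2\Big)^{1/2}+6\rho\sum_s\norm{\Phi(t,s)-\Pi}.
\]
On an eigenvector of $\Lap$ with eigenvalue $x\in[\gamma,1]$, the squared eigenvalue of
$\Phi(t,s)$ is at most $2(1-x/2)^{t-1-s}$. Summing over $s$ and the eigenvalues proves the second
claim.
\end{proof}

\subsection{Combining the Bounds}

\begin{proof}[Proof of Theorems~\ref{thm:main}, \ref{thm:kappa} and~\ref{thm:stoch}]
Lemmas~\ref{lem:reduce} and~\ref{lem:energy} give \eqref{eq:avgbound}.
Lemmas~\ref{lem:reduce} and~\ref{lem:node} give \eqref{eq:nodebound} and
Theorem~\ref{thm:kappa}.

For $v\perp\mathbf 1$ we have $\norm{Pv}^2\le(1-\gamma)\norm v^2$. After
$\lceil\gamma^{-1}\log m\rceil$ averaging rounds, each node's squared distance to $\hat w$ is
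thus at most $\frac1m\sum_j\norm{\hat w_j-\hat w}^2$. So \eqref{eq:transfer} holds for its new
output with $\Delta\le\min(16\rho,C\theta_T\Gamma_*)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:general}]
Equations \eqref{eq:unroll}, \eqref{eq:lin} and \eqref{eq:step} do not use laziness. The rows of
$A_r=(rP-I)/(r-1)$ have $\ell_1$ norm at most $\frac{r+1}{r-1}$, and its norm on
$\mathbf 1^\perp$ is at most $(1-\gamma/2)\frac{r+1}{r-1}$. Since
$\prod_{r=s+1}^{t-1}\frac{r+1}{r-1}\le(t/s)^2$,
\[
\norm{\varphi_s}_2\le(t/s)^2(1-\gamma/2)^{t-1-s},\qquad
\norm{\varphi_s}_1\le\min\big(2(t/s)^2,\sqrt m\norm{\varphi_s}_2\big).
\]
Let $t\ge t_0=\lceil C\gamma^{-1}\log(2m/\gamma)\rceil$. The terms with $s<t/2$ have total
$\ell_1$ norm at most $\sqrt m\,t^3(1-\gamma/2)^{t/2-1}\le1$, and $(t/s)^2\le4$ for the others.
So the first bound of Lemma~\ref{lem:node}, which we call $\Gamma$, holds for $t\ge t_0$.

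The assumptions on $T$ give $T\ge2t_0$, $t_0^2\le CT/\gamma$ and $\Gamma/T\le C\rho$. By
\eqref{eq:lin}, $\E\norm{\bar u(t_0)}^2\le C(t_0/m+\rho^2t_0^2)\le C\Psi'T$. Summing
\eqref{eq:step} from $t_0$ shows that $\sum_{t=t_0}^T(t-1)\E F(\bar w(t))$ and
$\max_{t_0\le t\le T}\E\norm{\bar u(t)}^2$ are at most $C\Psi'T$. Hence the mean over
$T/2<t\le T$ satisfies \eqref{eq:transfer} with first term $C\Psi'/T$ and with
$\Delta\le C\Gamma/T\le C\rho$. This proves the claim.
\end{proof}

\section{Proofs of the Lower Bounds}

\subsection{Two Instances}

Again $L=\mu=1$. Let $\varepsilon$ be a small absolute constant, chosen last. Until
Section~\ref{sec:finish}, the constants $C$ and $c$ do not depend on it. Take
$K=2\varepsilon^{-4}$, and let $D$ be the least power of two with
$D\ge\max(\varepsilon^{-2},\varepsilon^2\rho^{-2}/2)$. Then
\begin{equation}\label{eq:params}
m\ge\varepsilon^{-2},\qquad\varepsilon^{-2}\le D\le\varepsilon^2n,\qquad
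\varepsilon^2/2\le D\rho^2\le2\varepsilon^{-2}.
\end{equation}
Put $M=2D\lfloor N/(6D)\rfloor$ and $\pi=M/N\in[1/4,1/3]$. We use an orthonormal basis
$e_0,e_1,\dots,e_D,z_1,\dots,z_M$ and identify $\R^D$ with the span of $e_1,\dots,e_D$. Let
$b_1,\dots,b_D$ be an orthonormal Hadamard basis of $\R^D$, so that all entries are
$\pm D^{-1/2}$.

Both instances contain $M$ \emph{noise points}, namely $M/(2D)$ copies of each $\pm b_j$, with
loss $\ell(z)=z$. The other points are as follows, padded with zero vectors to a total of $N$.
\begin{itemize}
\item \textbf{Instance I} has $M$ \emph{probes} $e_{j(k)}+z_k$ with loss $|z|$. Each
$j\in\{1,\dots,D\}$ occurs $M/D$ times as $j(k)$.
\item \textbf{Instance II} has $M$ probes $D^{-1/2}(e_0+z_k)$ with loss $|z|$. It also has $M$
\emph{threshold points}, namely $M/(2D)$ copies of each $\pm e_j+\delta e_0$ with
$1\le j\le D$, with loss $z_+-pz$. Here $p=10^{-6}$, and $\delta\in(0,D^{-1/2}]$ is a parameter.
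\end{itemize}
The noise losses sum to zero and the others are nonnegative. So $w^*=0$, and $F$ is the average
loss, which is positively homogeneous. By \eqref{eq:JF},
\[
\liminf_{T\to\infty}\frac{\mathrm{err}(T)}{\theta_T}\ \ge\ \mathcal E:=\liminf_{T\to\infty}\avg\E F(\av{u_i}).
\]

In both instances $\norm{x_k}^2\le2$ and the second-moment matrix has norm at most
$4\pi/D\le2/D$. Multiplying all points by $s>0$ multiplies the iterates by $s$ and $J$ by $s^2$,
because $\ell_k'$ depends only on the sign of its argument. Taking $s=1/\sqrt2$ shows that
Lemmas~\ref{lem:lip}--\ref{lem:energy} apply with $D^{-1/2}$ in place of $\rho$, up to absolute
constants. Taking $s=\varepsilon/2$ gives an instance allowed by the model for the given $\rho$.
Therefore
\begin{equation}\label{eq:RE}
\mathcal R(P,n,\rho)\ge\varepsilon^2\mathcal E/4.
\end{equation}

The next lemma explains the role of the probes. They charge for disagreement between nodes, but
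in the long run they do nothing to reduce it.

\begin{lemma}\label{lem:balance}
In both instances the following limits hold in $L^1$ as $T\to\infty$.
\begin{enumerate}
\item[(i)] $\Lap\av U+\av f\to0$.
\item[(ii)] The contribution of the probes to each $\av{f_i}$ tends to $0$.
\item[(iii)] $z_k^\top\av{u_i-\bar u}\to0$ for all $i$ and $k$.
\end{enumerate}
\end{lemma}

\begin{proof}
By \eqref{eq:U}, $\Lap U(t)+f(t)=U(t)-U(t+1)-\Lap U(t)/(t-1)$. Lemma~\ref{lem:energy} gives
$\E\norm{U(t)}=O(\sqrt t)$. After summation by parts, the $\omega$-weighted sum of the right side
has expected norm $O(\sqrt T)$ if $\omega_t=1$, and $O(1)$ if $\omega_t=1/(t-1)$. This proves (i).

Summing (i) over nodes gives $\sum_i\av{f_i}\to0$. Probe $k$ is the only point with a $z_k$
component, and it lies at a single node. So the time average of its scalar coefficient in $f$
tends to $0$, which proves (ii). Now (i) gives $\Lap\av Uz_k\to0$, and (iii) follows because
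$\gamma>0$.
\end{proof}

\subsection{Noise Creates a Bias}

Consider Instance II on any lazy network. Fix an integer $\tau_0\ge1$ and put
\[
\sigma=\min\big(\sqrt{V(\tau_0)/D},\ V(\tau_0)/\tau_0\big)\le1.
\]
We may assume $\sigma\ge D^{-1/2}$, since otherwise replacing $\tau_0$ by $1$ increases $\sigma$
to $D^{-1/2}$. Set
\[
\tau=\lfloor10^{-12}D\sigma\rfloor,\qquad\beta=10^{-6}\sigma/32.
\]
As $D\sigma\ge1/\varepsilon$, we have $\tau\ge\max(1,10^{-12}D\sigma/2)$. Let $\mathcal A$ be the
set of nodes with $V_i(\tau_0)\ge V(\tau_0)$, so that $|\mathcal A|\ge m/2$. We claim that
\begin{equation}\label{eq:Vtau}
V_i(\tau)\ge\sigma\tau\qquad(i\in\mathcal A).
\end{equation}
If $\tau\le\tau_0$, this holds because the row norms of $P^r$ do not increase with $r$, so
$V_i(\tau)/\tau\ge V_i(\tau_0)/\tau_0$. If $\tau>\tau_0$, then
$V_i(\tau)\ge V(\tau_0)\ge D\sigma^2\ge\sigma\tau$.

\textbf{Good partitions.} There are $4D$ distinct noise and threshold vectors. Let $\Delta_l$ be
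the sum, over these vectors, of the absolute difference between the frequency in $S_l$ and the
global frequency $\pi/(2D)$. Then $\E\Delta_l\le4D\sqrt{\pi/(2Dn)}\le2\varepsilon$. Call $l$
\emph{typical} if $\Delta_l\le1/16$, which fails with probability at most $32\varepsilon$. Call
$i\in\mathcal A$ \emph{good} if typical nodes $l$ contribute at least half of the sum
$V_i(\tau)$. By Markov's inequality this fails with probability at most $64\varepsilon$.

Let $\mathcal G$ be the event that $\bar\Delta\le4\varepsilon$ and at least $m/4$ nodes are good.
It has probability at least $1/2-128\varepsilon\ge1/4$. Write
\[
[X]=\E[\av X\mid\mathcal G].
\]
For $X\ge0$ we have $[X]\le4\E\av X$. All relations between such brackets are understood up to
terms that vanish as $T\to\infty$, so any fixed number of steps may be ignored. Since $\omega_t$
is nonincreasing and has infinite sum,
\begin{equation}\label{eq:drift}
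[X(t+1)-X(t)]\ge0\qquad\text{for every nonnegative integrable process }X.
\end{equation}

\textbf{Notation.} Let $v_i\in\R^D$ be the projection of $u_i$, and let $y_i=\delta e_0^\top u_i$.
Let $\chi_i(t)$ indicate that node $i$ draws a threshold point at step $t$, and write that point
as $\varsigma e_j+\delta e_0$ with $\varsigma=\pm1$. The derivative of its loss is $\alpha_i-p$
with $\alpha_i\in[0,1]$. We have $\alpha_i=1$ if $\varsigma v_{ij}+y_i>0$, and $\alpha_i=0$ if
$\varsigma v_{ij}+y_i<0$. Set $\alpha_i=0$ when $\chi_i=0$. Finally, let $\iota_i(t)$ indicate
that $\chi_i=1$ and $\varsigma v_{ij}>\beta$.

\begin{lemma}\label{lem:anti}
On $\mathcal G$, for all sufficiently large $t$, we have $\E[\bar\iota(t)\mid\F_{t-\tau}]\ge2p$.
\end{lemma}

\begin{proof}
Condition on $\F_{t-\tau}$ and fix a good node $i$. Unrolling the last $\tau$ steps gives
$v_i(t)=q+\zeta+r$. Here $q$ is deterministic, $\zeta$ is the centered contribution of the noise
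points drawn in these steps, and $r$ is the contribution of the threshold points. The matrices
$\Phi$ are stochastic, so $\norm r_1\le\tau$. Thus $|r_j|>\beta$ for at most
$\tau/\beta\le D/4000$ coordinates $j$.

The subgradient at a noise point does not depend on the iterate. Hence $\zeta_j$ is a sum of
independent centered variables, one for each node and step, each bounded by $2D^{-1/2}$. At a
typical node, a noise point with $j$th coordinate $D^{-1/2}$ is drawn with probability at least
$1/16$, and likewise for $-D^{-1/2}$. Before weighting by $\Phi$, such a draw has variance at
least $1/(8D)$. Since $\Phi(t,t-1-s)\to P^s$ for each fixed $s$, for large $t$ the variance $W$
of $\zeta_j$ satisfies
\[
W\ge\frac{V_i(\tau)}{32D}\ge\max\Big(\frac1{32D},\,16\beta^2\Big),
\]
where we used \eqref{eq:Vtau}. It follows that $\E\zeta_j^4\le3W^2+4W/D\le131W^2$, and so
$\E(q_j+\zeta_j)^4\le1048(q_j^2+W)^2$. By the Paley--Zygmund inequality,
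$|q_j+\zeta_j|>\sqrt W/2\ge2\beta$ with probability at least $(3/4)^2/1048\ge1/2000$.

The expected number of $j$ with $|v_{ij}(t)|>\beta$ is therefore at least $D/4000$. Also
\[
\E[\iota_i(t)\mid\F_t]\ge\frac\pi{2D}\,\#\{j:|v_{ij}(t)|>\beta\}-\Delta_i.
\]
Averaging over nodes gives the lower bound
$\frac14\cdot\frac18\cdot\frac1{4000}-4\varepsilon\ge2p$.
\end{proof}

\begin{lemma}\label{lem:bias}
$\big[\avg(y_i+\beta)_+\big]\le C\delta(\Gamma_*+\sqrt D)$.
\end{lemma}

\begin{proof}
Define
\[
Y=\frac\delta{M+1}\Big(e_0-\sum_kz_k\Big)^{\!\top}\bar u
=\bar y-\frac\delta{M+1}\sum_k(e_0+z_k)^\top\bar u,\qquad G=\avg|Y-y_i|.
\]
The second expression for $Y$ shows that
$|Y-y_i|\le\delta\norm{u_i-\bar u}+4\delta\sqrt D\,F(\bar u)$. Since
$F(\bar u)=(t-1)F(\bar w)$, Lemma~\ref{lem:energy} and \eqref{eq:Fbar} give
\begin{equation}\label{eq:G}
[G]\le C\delta(\Gamma_*+\sqrt D).
\end{equation}

The vector $e_0-\sum_kz_k$ is orthogonal to all noise points and probes. With
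$\eta=\delta^2/(M+1)$ we therefore have $Y(t+1)=Y(t)-\eta(\bar\alpha-p\bar\chi)$. The process
$Z=(Y+\beta)_+$ moves by at most $\eta$ per step, and
\[
Z(t+1)^2\le Z(t)^2-2\eta Z(t)(\bar\alpha(t)-p)+\eta^2.
\]
By \eqref{eq:drift},
\begin{equation}\label{eq:Zup}
[Z\bar\alpha]\le p[Z]+\eta.
\end{equation}

Next, $Z\alpha_i\ge Z\iota_i-|Y-y_i|$. Indeed, if $\iota_i=1$ and $y_i\ge-\beta$, then
$\alpha_i=1$. If instead $y_i<-\beta$, then $Z\le|Y-y_i|$. Replace $Z(t)$ by $Z(t-\tau)$, apply
Lemma~\ref{lem:anti}, and change back. This gives $[Z\bar\iota]\ge2p[Z]-2\tau\eta$, and hence
\[
[Z\bar\alpha]\ge2p[Z]-2\tau\eta-[G].
\]
Comparing with \eqref{eq:Zup} and using $\tau\le D\le M$, we get $p[Z]\le[G]+3\delta^2$. The
lemma follows from \eqref{eq:G} and $(y_i+\beta)_+\le Z+|Y-y_i|$.
\end{proof}

Choose $\delta$ so small that the bound in Lemma~\ref{lem:bias} is at most $\beta/2$. Then
$[-\bar y]\ge\beta/2$. The inequality $z_+-pz\ge-pz$ gives $F(u)\ge-\pi p\delta\,e_0^\top u$ for
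every $u$. Using this on $\mathcal G$, and $F\ge0$ elsewhere, we conclude that
\begin{equation}\label{eq:low1}
\mathcal E\ge p\beta/32=c\,\sigma.
\end{equation}

\subsection{A Network with Two Noise Levels}

Let $B$ be a set of $\lfloor m/2\rfloor$ nodes. Let $I_B$ be its diagonal indicator matrix and
$\Pi_B=\mathbf 1_B\mathbf 1_B^\top/|B|$. For $\gamma\le1/4$ define
\begin{equation}\label{eq:P}
P=I-\gamma(I-\Pi)-\tfrac14(I_B-\Pi_B).
\end{equation}
This matrix is symmetric, doubly stochastic and lazy. The eigenvalues of $I-P$ are $0$ (simple),
$\gamma$ and $\gamma+1/4$, so its gap is $\gamma$. Nodes in $B$ average their noise quickly,
while nodes outside $B$ have $P_{ii}\ge1-\gamma$. With $\tau_0=\lceil1/\gamma\rceil$,
\eqref{eq:geom} gives $V(\tau_0)\ge1/(3\gamma)$, so
\begin{equation}\label{eq:sigma}
\sigma\ge\tfrac16\min\big(1,(\gamma D)^{-1/2}\big).
\end{equation}

The bound \eqref{eq:low1} never exceeds a constant, so a further argument is needed when
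$\gamma D$ is small. We show that the bias keeps the threshold points almost always inactive
inside $B$. The two halves of the network then push in opposite directions along $e_0$, and the
probes charge for the resulting disagreement.

\begin{lemma}\label{lem:two}
Suppose $\gamma D\le\varepsilon^2$ and $\gamma n\ge1$. On the network \eqref{eq:P}, Instance II
with $\delta=\varepsilon\sqrt\gamma$ satisfies $\mathcal E\ge c\,\varepsilon/\sqrt{\gamma D}$.
\end{lemma}

\begin{proof}
Here $\delta\le D^{-1/2}$ and $\Gamma_*+\sqrt D\le3\gamma^{-1/2}$. Also $\beta\ge c$ by
\eqref{eq:sigma}. A subscript $B$ denotes the average over $B$. Lemmas~\ref{lem:bias}
and~\ref{lem:energy} give
\begin{equation}\label{eq:small}
\Big[\frac1{|B|}\sum_{i\in B}(y_i+\beta)_+\Big]\le C\varepsilon,\qquad
[\norm{v_B-\bar v}^2]\le C/\gamma.
\end{equation}

\textit{Step 1: $[\alpha_B]\le C\varepsilon$.} Let $g_i$ be the projection of $f_i$ on $\R^D$, so
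that $\norm{g_i}\le1$. By \eqref{eq:U},
\[
v_B(t+1)=v_B(t)-c_t\gamma(v_B(t)-\bar v(t))-g_B(t).
\]
For $i\in B$, each step multiplies $v_i-v_B$ by $1-c_t(\gamma+1/4)\in[0,3/4]$ and adds a vector
of norm at most $2$. Hence $\norm{v_i-v_B}\le8$ at all times. Conditional independence and
Lemma~\ref{lem:lip} give $\E\norm{g_B}^2\le C(1/m+1/D)\le C\varepsilon^2$.

Let $H(v)=\sum_j\sqrt{1+v_j^2}$. Its gradient is $1$-Lipschitz and has coordinates $\psi(v_j)$,
where $\psi(x)=x/\sqrt{1+x^2}$. In particular $\norm{\nabla H}\le\sqrt D$. Apply
\eqref{eq:drift} to $H(v_B)$, and use the quadratic upper bound on $H$ and \eqref{eq:small}:
\begin{equation}\label{eq:H}
[\nabla H(v_B)^\top g_B]\le2\gamma\sqrt D\,[\norm{v_B-\bar v}]+4\gamma^2[\norm{v_B-\bar v}^2]
+[\norm{g_B}^2]\le C\varepsilon.
\end{equation}

Write $g_i=g_i^0+\alpha_i\varsigma e_j$. The vector $g_i^0$ equals the drawn point if that is a
noise point, equals $-p\varsigma e_j$ if it is a threshold point, and is zero otherwise. It is a
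fixed function of the drawn point, has norm at most $1$, and has mean zero over the whole data
set. Its mean over $S_i$ therefore has $L^2$ norm at most $n^{-1/2}$. So the $g_i^0$ contribute
at most $4\sqrt{D/n}\le4\varepsilon$ in absolute value to the left side of \eqref{eq:H}. As
$\psi$ is odd,
\begin{equation}\label{eq:psi}
\Big[\frac1{|B|}\sum_{i\in B}\alpha_i\,\psi(\varsigma v_{B,j})\Big]\le C\varepsilon,
\end{equation}
where $(\varsigma,j)$ refers to the point drawn by node $i$.

If $\alpha_i>0$, then $\varsigma v_{ij}\ge-y_i\ge\beta-(y_i+\beta)_+$. The function $\psi$ is
increasing, $1$-Lipschitz and bounded by $1$ in absolute value. Therefore
\[
\alpha_i\,\psi(\varsigma v_{B,j})\ge\alpha_i\psi(\beta)-(y_i+\beta)_+-\chi_i\min(2,|v_{ij}-v_{B,j}|).
\]
Given $\F_t$, the last term has mean at most
$\norm{v_i-v_B}_1/D+2\Delta_i\le8\varepsilon+2\Delta_i$. Insert these bounds in \eqref{eq:psi}
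and use \eqref{eq:small} and $\bar\Delta\le4\varepsilon$. We obtain
$\psi(\beta)[\alpha_B]\le C\varepsilon$, and $\psi(\beta)\ge c$.

\textit{Step 2: the two halves disagree.} We have $[\chi_B]\ge1/4-C\varepsilon$. Take the $e_0$
coordinate in Lemma~\ref{lem:balance}(i), average over $B$, and use part (ii). For small enough
$\varepsilon$ this gives
\[
\gamma\,[e_0^\top(u_B-\bar u)]=\delta\,[p\chi_B-\alpha_B]\ge\delta(p/4-C\varepsilon)\ge p\delta/8.
\]
The probe part of $F$ is the seminorm $F_0(u)=\frac\pi{M\sqrt D}\sum_k|(e_0+z_k)^\top u|$, and
$F_0\le F$. Since $|B|\ge m/3$, Lemma~\ref{lem:balance}(iii) gives
\[
\frac4m\sum_{i=1}^mF(\av{u_i})\ge F_0(\av{u_B-\bar u})
=\frac\pi{\sqrt D}\,\big|e_0^\top\av{u_B-\bar u}\big|+o(1),
\]
where the last term vanishes in $L^1$. Taking expectations yields
$\mathcal E\ge c\delta/(\gamma\sqrt D)=c\varepsilon/\sqrt{\gamma D}$.
\end{proof}

\subsection{Differences Between Local Samples}

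\begin{lemma}\label{lem:split}
On the network \eqref{eq:P}, Instance I satisfies $\mathcal E\ge c/(\gamma\sqrt{nD})$.
\end{lemma}

\begin{proof}
Let $h_i\in\R^D$ be the sum of the noise points in $S_i$, divided by $n$. The draws are
independent given the partition, and $\sum_t\omega_t^2/(\sum_t\omega_t)^2\to0$. So the
contribution of the noise points to $\av{f_i}$ tends to $h_i$ in $L^2$. By
Lemma~\ref{lem:balance}, $\av{u_i-\bar u}\to-h_i/\gamma$ in $L^1$ for $i\notin B$. In this
instance $F$ is a seminorm, with $F(h)=\pi\norm h_1/D$ on $\R^D$. The triangle inequality gives
\[
2\mathcal E\ge\frac1m\sum_{i\notin B}\frac{\pi\,\E\norm{h_i}_1}{\gamma D}.
\]
The variable $X=n\sqrt D\,h_{ij}$ is the sum of $n$ draws without replacement from a list with
values in $\{0,\pm1\}$, mean $0$ and variance $\pi$. Hence
$\E X^2=n\pi\frac{N-n}{N-1}\ge n/8$, and $\E X^4\le3n^2$ by Hoeffding's comparison theorem.
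H\"older's inequality gives $\E|X|\ge(\E X^2)^{3/2}(\E X^4)^{-1/2}\ge c\sqrt n$. Thus
$\E\norm{h_i}_1/D\ge c/\sqrt{nD}$.
\end{proof}

\subsection{Combining the Bounds}\label{sec:finish}

Fix $\varepsilon$ small enough for the arguments above. By \eqref{eq:params} and \eqref{eq:RE}
we now have $D\asymp\rho^{-2}$ and $\mathcal R\ge c\,\mathcal E$ for each instance.

\begin{proof}[Proof of Theorem~\ref{thm:every}]
The first claim is \eqref{eq:low1}. For the second, note that $V(1)=1$ and
$V(\tau_0)\ge\tau_0/m$. Take $\tau_0=1$, and then any $\tau_0\ge\rho^{-2}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Use the matrix \eqref{eq:P}. It suffices to bound $\mathcal R$ below by a multiple of each term.
Theorem~\ref{thm:every} gives $1/m$, and Lemma~\ref{lem:split} gives $\rho/(\gamma\sqrt n)$. For
the term $\rho/\sqrt\gamma$ there are three cases. If $\gamma n<1$, it is smaller than
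$\rho/(\gamma\sqrt n)$. If $\gamma D>\varepsilon^2$, it follows from \eqref{eq:low1} and
\eqref{eq:sigma}. Otherwise it follows from Lemma~\ref{lem:two}.
\end{proof}

\end{document}
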